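# Invariance of Strong Convergence for Picard Iterations on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Call an iteration strongly convergent if it converges in norm from every starting point. We prove that, for a solvable monotone problem on a Hilbert space, large classes of methods either all have this property or all lack it. It does not depend on the relaxation parameter $\lambda\in(0,1)$ of a nonexpansive map, nor on the order in which finitely many averaged maps with a common fixed point are composed. It is the same for all hybrid proximal extragradient methods with step sizes in a compact subset of $(0,\infty)$, including the proximal point and forward–backward algorithms. For convex minimization we give a necessary and sufficient condition in terms of sublevel sets alone. It follows that cyclic, parallel, remotest-set and independent random projections onto finitely many intersecting closed convex sets are equivalent in this respect. We also determine whether the size of the residual $\|x-Tx\|$ decides strong convergence. It does for proximal maps with fixed points, where only its size up to constant factors on bounded sets matters. For firmly nonexpansive maps, two residuals can agree up to a factor arbitrarily close to one while only one of the maps is strongly convergent.

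**Keywords** Averaged operators · Error bounds · Strong convergence · Picard iteration · Proximal point algorithm · Projection methods · Asymptotic equivalence

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47J25 · 49J53 · 65K10 · 90C25

## 1 Introduction

A monotone problem on a Hilbert space $\mathcal H$ can be turned into a Picard iteration $x_{n+1}=Tx_n$ in many ways. One chooses a step size, a relaxation parameter, a splitting of the operator, or an order in which to visit the constraints. If $T$ is averaged and has a fixed point, the iterates converge weakly by Opial's theorem [19]. This paper asks whether these choices affect convergence in norm, and whether error bounds can detect it.

Norm convergence can fail. This was shown for firmly nonexpansive maps in [11], for subgradient flows in [2], for the proximal point algorithm in [12], for alternating projections in [13], for averaged projections in [5], and recently for FISTA in [27]. On the positive side, Luke, Thao and Tam [17] proved that an averaged iteration converges in norm if, on each bounded set $U$, there is an error bound

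$$\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa(\|x-Tx\|)\quad\forall x\in U,\qquad \lim_{t\searrow0}\kappa(t)=0. \tag{1}$$

Rates under such conditions are developed in [15, 16]. The question raised in [17] is whether regularity of this kind is also necessary. Alternating projections between two subspaces with nonclosed sum converge in norm although (1) fails on balls, while a bound along one orbit only restates the convergence of that orbit. This leaves open whether some finer property of the residual characterizes strong convergence.

The closest work on comparing methods is the theory of asymptotic equivalence [1, 10, 20, 25], surveyed in [22]. It transfers convergence between a monotone flow and its discretizations by showing that each is an almost-orbit of the other. For general monotone operators the steps are required to be square summable, which excludes Picard iterations. For subdifferentials, Güler [12] treated proximal steps that are merely bounded. We know of no earlier result that compares two constant relaxation parameters for a general nonexpansive map, or two orders of composition.

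Our basic tool, Theorem 1 in Section 3, compares an iteration with a flow that is observed at random times. Only the squared increments of the iterates then enter as errors, and these are summable even for constant steps. In Section 4 we deduce that, whenever a solution exists, norm convergence *from every starting point* is independent of the following choices:

- the relaxation parameters, provided they are nonsummable and bounded away from one (Theorem 2);
- the order of composition of averaged maps with a common fixed point (Theorem 3);
- the hybrid proximal extragradient method used, provided its steps are bounded above and away from zero (Theorem 4).

Section 5 treats convex functions that attain their minimum. Theorem 5 characterizes strong convergence through successive projections onto sublevel sets. Theorem 6 shows that it is preserved by a two-sided *relative* error bound, which compares two residuals with each other. Projection methods and the accelerated method of Chambolle and Dossal obey the same criterion (Corollary 2 and Theorem 7). In Section 6 we show that Theorem 6 fails for firmly nonexpansive maps (Theorem 8). Thus the size of the residual, up to constants, determines strong convergence for proximal maps, and it does not do so for averaged maps in general. Section 2 collects the background.

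## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $P_C$ is the projector onto a nonempty closed convex set $C$. For a maximal monotone operator $M$ we write $\operatorname{gph}M$, $\operatorname{dom}M$ and $\operatorname{zer}M$ for its graph, domain and set of zeros. Its resolvent is $J_M:=(\mathrm{Id}+M)^{-1}$, and $\operatorname{prox}_f:=J_{\partial f}$. Standard facts of convex analysis can be found in [4].

**Definition 1** A map $T:\mathcal H\to\mathcal H$ is

(i) *averaged with constant* $\gamma>0$ if $F:=\mathrm{Id}-T$ satisfies

$$2\langle Fx-Fy,x-y\rangle\ge(1+\gamma)\|Fx-Fy\|^2\quad\forall x,y\in\mathcal H; \tag{2}$$

(ii) *strongly convergent* if $(T^nx)$ converges in norm for every $x\in\mathcal H$.

Part (i) agrees with [17, Definition 1]. Nonexpansiveness is (2) with $\gamma=0$, and firm nonexpansiveness is (2) with $\gamma=1$. In each case $F$ is monotone and continuous, hence maximal monotone. A map $F$ is *$\beta$-cocoercive* if $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for all $x,y$.

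**Fact 1** (Fejér monotonicity) *Let $Z$ be nonempty, closed and convex. Suppose that the distance from a sequence or curve to each point of $Z$ is nonincreasing. Then it converges in norm to a point of $Z$ if and only if its distance to $Z$ tends to zero.*

*Proof* See [4, Theorem 5.11]. For a curve, apply this at integer times. □

**Fact 2** (Trajectories) *Let $M$ be maximal monotone with $Z:=\operatorname{zer}M\ne\emptyset$.*

(i) *Each $u_0\in\operatorname{dom}M$ is the initial point of a unique Lipschitz curve $u:[0,\infty)\to\operatorname{dom}M$ with $-u'(t)\in Mu(t)$ for almost all $t$, called a trajectory. The distance between two trajectories is nonincreasing. In particular, $u$ is bounded and Fejér monotone with respect to $Z$.*

(ii) *Let $M=\partial f$, where $f$ is proper, lower semicontinuous and convex with $\min f=0$. Then $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$, the function $f(u(\cdot))$ is nonincreasing, and for $x\in\operatorname{dom}f$,*

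$$\frac{d}{dt}\|u(t)-x\|^2\le2\big(f(x)-f(u(t))\big)\ \text{ a.e.},\qquad\int_0^\infty f(u(t))\,dt\le\tfrac12\operatorname{dist}^2(u_0,Z). \tag{3}$$

*Proof* See [7, Proposition 2.11 and Theorems 3.1 and 3.2]. The first part of (3) is the subgradient inequality. The second follows by integrating it with $x=P_Zu_0$. □

**Definition 2** The *flow of $M$ is strongly convergent* if $\operatorname{dist}(u(t),Z)\to0$ for every trajectory $u$.

By Fact 1, every trajectory then converges in norm to a point of $Z$. The property is unchanged when $M$ is multiplied by a positive number.

We also allow random sequences, in which case $\mathcal H$ is assumed separable. A random sequence is square integrable and adapted to a filtration $(\mathcal F_n)$, and $\mathbb E_n$ denotes conditional expectation given $\mathcal F_n$. Expanding the square defines $\mathbb E_n\|x_{n+1}-y\|^2$ for all $y$ simultaneously. For deterministic sequences, $\mathbb E_n$ and the words "almost surely" can be ignored.

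**Fact 3** (Robbins and Siegmund [23]) *Let $X_n$ and $e_n$ be nonnegative, integrable and adapted. If $\mathbb E_nX_{n+1}\le X_n+e_n$ and $\sum_n\mathbb Ee_n<\infty$, then $(X_n)$ converges almost surely.*

## 3 A Transfer Principle

In this section $M$ is maximal monotone and $Z:=\operatorname{zer}M\neq\emptyset$. We consider sequences, possibly random, for which almost surely

$$\mathbb E_n\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\lambda_n\langle b,y-x_n\rangle+e_n+\lambda_ng(y)\quad\forall(y,b)\in\operatorname{gph}M. \tag{4}$$

Here the $\lambda_n\ge0$ are numbers, the $e_n\ge0$ are integrable and adapted, and $g:\operatorname{dom}M\to[0,\infty)$ is lower semicontinuous.

Inequality (4) is a discrete form of Bénilan's notion of an integral solution [6]. Comparing two evolutions by giving each its own time variable is classical [6, 14], and random walks have been used to analyze relaxed iterations in [9]. What we need is that, with exponentially distributed time increments, the inner product in (4) cancels exactly.

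**Lemma 1** (Exponential clocks) *Let $(x_n)$ satisfy (4). Let $u_0$ be $\mathcal F_0$-measurable with finitely many values in $\operatorname{dom}M$, and let $u$ be the trajectory starting at $u_0$. Let $(\xi_n)$ be independent exponential variables of mean one, independent of the filtration, and set $t_n:=\sum_{k<n}\lambda_k\xi_k$. Then, for every $n$,*

$$\mathbb E\|x_n-u(t_n)\|^2\le\mathbb E\|x_0-u_0\|^2+\sum_{k=0}^\infty\mathbb Ee_k+\mathbb E\int_0^\infty g(u(t))\,dt. \tag{5}$$

*Proof* For $t\ge0$, $\lambda>0$ and a bounded or nonnegative Borel function $h$, Fubini's theorem gives

$$\mathbb E\int_t^{t+\lambda\xi_n}h(s)\,ds=\int_0^\infty h(t+s)e^{-s/\lambda}\,ds=\lambda\,\mathbb Eh(t+\lambda\xi_n). \tag{6}$$

Suppose that $\lambda_n>0$. Given $\mathcal F_n$ and $t_n$, the time $t_{n+1}$ has a density. Hence, almost surely, $y:=u(t_{n+1})$ and $b:=-u'(t_{n+1})$ are defined and $b\in My$.

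Conditionally on $\mathcal F_n$ and $t_n$, apply (6) first to the derivative of $s\mapsto\|u(s)-x_n\|^2$ and then to $g\circ u$. This derivative is bounded by a constant times $1+\|x_n\|$, so we may take expectations and obtain

$$\mathbb E\|x_n-y\|^2+2\lambda_n\mathbb E\langle b,y-x_n\rangle=\mathbb E\|x_n-u(t_n)\|^2,\qquad\lambda_n\mathbb Eg(y)=\mathbb E\int_{t_n}^{t_{n+1}}g(u(t))\,dt.$$

The pair $(y,b)$ depends only on $u_0$ and on the $\xi_k$, which are independent of the filtration. It can therefore be substituted into (4). This yields

$$\mathbb E\|x_{n+1}-u(t_{n+1})\|^2\le\mathbb E\|x_n-u(t_n)\|^2+\mathbb Ee_n+\mathbb E\int_{t_n}^{t_{n+1}}g(u(t))\,dt.$$

If $\lambda_n=0$, the same inequality follows from (4) with $y=u(t_n)$. Summation gives (5). □

**Theorem 1** (Transfer principle) *Let $M$ be maximal monotone with $Z:=\operatorname{zer}M\ne\emptyset$.*

(i) *Suppose that the flow of $M$ is strongly convergent. Let $(x_n)\subset\overline{\operatorname{dom}M}$ satisfy (4) with $g=0$, $\sum_n\lambda_n=\infty$ and $\sum_n\mathbb Ee_n<\infty$. Then $(x_n)$ almost surely converges in norm to a point of $Z$.*

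(ii) *Let $g$ be such that $\int_0^\infty g(u(t))\,dt<\infty$ for every trajectory $u$. Suppose that every $x_0\in\operatorname{dom}M$ with $g(x_0)\le1$ starts a sequence which satisfies (4) with this $g$ and with $\sum_n\mathbb Ee_n\le g(x_0)$, and for which $\operatorname{dist}(x_n,Z)\to0$ almost surely. Then the flow of $M$ is strongly convergent.*

*Proof* (i): Let $\varepsilon>0$ and choose $k$ with $\sum_{n\ge k}\mathbb Ee_n\le\varepsilon$. Choose an $\mathcal F_k$-measurable $u_0$ with finitely many values in $\operatorname{dom}M$ such that $\mathbb E\|x_k-u_0\|^2\le\varepsilon$. The trajectory $u$ starting at $u_0$ converges to a random point $p\in Z$.

Apply Lemma 1 to $(x_{k+n})_n$. Since $\mathbb Ee^{-t_n}=\prod_{j<n}(1+\lambda_{k+j})^{-1}\to0$, the times $t_n$ increase to infinity almost surely. Thus $u(t_n)\to p$ in mean square, and (5) gives

$$\limsup_{n\to\infty}\mathbb E\|x_n-p\|^2\le2\varepsilon.$$

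As $\varepsilon$ is arbitrary, $(x_n)$ is Cauchy in mean square and its limit $x^*$ lies in $Z$ almost surely. This settles the deterministic case.

In the random case, use (4) with $(y,b)=(z,0)$ for $z$ in a countable dense subset of $Z$. By Fact 3 and density, almost surely $\|x_n-z\|$ converges for every $z\in Z$. A subsequence of $(x_n)$ converges to $x^*$ almost surely, so the whole sequence does.

(ii): Let $u$ be a trajectory and put $\rho:=\inf_t\operatorname{dist}(u(t),Z)=\lim_t\operatorname{dist}(u(t),Z)$. Take $s$ with $g(u(s))\le1$, and let $(x_n)$ be the given sequence starting at $u(s)$. Lemma 1, applied to $u(s+\cdot)$, gives

$$\mathbb E\big(\rho-\operatorname{dist}(x_n,Z)\big)_+^2\le\mathbb E\|x_n-u(s+t_n)\|^2\le g(u(s))+\int_s^\infty g(u(t))\,dt.$$

The left side tends to $\rho^2$ by dominated convergence. Since $g\circ u$ is integrable, the right side has lower limit zero as $s\to\infty$. Hence $\rho=0$. □

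## 4 Independence of the Algorithm

In each application the remainder in (4) can be bounded in two ways. One bound involves only the iterate and is used with Theorem 1(i). The other involves only $y$ and is used with Theorem 1(ii).

**Theorem 2** (Relaxation parameters) *Let $N:\mathcal H\to\mathcal H$ be nonexpansive with $\operatorname{Fix}N\ne\emptyset$. Let $\lambda_n\ge0$ satisfy $\bar\lambda:=\sup_n\lambda_n<1$ and $\sum_n\lambda_n=\infty$. Then the iteration*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nNx_n \tag{7}$$

*converges in norm from every starting point if and only if the flow of $\mathrm{Id}-N$ is strongly convergent. In particular, this property does not depend on $(\lambda_n)$.*

*When it holds, norm convergence to a fixed point persists almost surely if $Nx_n$ is replaced by $Nx_n+\zeta_n$, where $\zeta_n$ is square integrable and $\mathcal F_{n+1}$-measurable, $\mathbb E_n\zeta_n=0$, and $\sum_n\lambda_n^2\mathbb E\|\zeta_n\|^2<\infty$.*

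*Proof* Let $F:=\mathrm{Id}-N$. By (2) with $\gamma=0$, for every $y$,

$$\begin{aligned}\mathbb E_n\|x_{n+1}-y\|^2\le{}&\|x_n-y\|^2+2\lambda_n\langle Fy,y-x_n\rangle\\&+\lambda_n\big(\lambda_n\|Fx_n\|^2-\|Fx_n-Fy\|^2\big)+\lambda_n^2\mathbb E_n\|\zeta_n\|^2.\end{aligned}$$

Taking $y\in\operatorname{Fix}N$ shows that $\sum_n\lambda_n\mathbb E\|Fx_n\|^2<\infty$. Hence (4) holds with $g=0$ and $e_n=\lambda_n^2(\|Fx_n\|^2+\mathbb E_n\|\zeta_n\|^2)$, where $\sum_n\mathbb Ee_n<\infty$. Theorem 1(i) gives the "if" part and the last assertion.

For the converse, let $\zeta_n=0$. For $0\le\lambda<1$ we have $\lambda\|a\|^2-\|a-b\|^2\le\frac{\lambda}{1-\lambda}\|b\|^2$. Thus (4) also holds with $e_n=0$ and $g(y)=\|Fy\|^2/(1-\bar\lambda)$. This $g$ is integrable along trajectories, because $\frac d{dt}\|u-z\|^2\le-\|Fu\|^2$ for $z\in\operatorname{Fix}N$. Since $\liminf_n\|Fx_n\|=0$, a norm limit of (7) is a fixed point. Theorem 1(ii) now applies. □

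**Corollary 1** *An averaged map $T$ with a fixed point is strongly convergent if and only if the flow of $\mathrm{Id}-T$ is strongly convergent.*

*Proof* By (2), $N:=\mathrm{Id}-(1+\gamma)(\mathrm{Id}-T)$ is nonexpansive. Apply Theorem 2 with $\lambda_n=1/(1+\gamma)$. □

**Theorem 3** (Order of composition) *Let $T_1,\dots,T_m$ be averaged with $Z:=\bigcap_i\operatorname{Fix}T_i\ne\emptyset$. Then $T_m\cdots T_1$ is strongly convergent if and only if $\frac1m\sum_iT_i$ is. In particular, the order of the factors is irrelevant.*

*Proof* Let $\gamma$ be a common constant, and put $F_i:=\mathrm{Id}-T_i$, $F:=\sum_iF_i$ and $T:=T_m\cdots T_1$. For $x,y\in\mathcal H$ set $x^0:=x$, $x^i:=T_ix^{i-1}$ and

$$a(x)^2:=\sum_i\|F_ix^{i-1}\|^2,\qquad b(y)^2:=\sum_i\|F_iy\|^2.$$

By (2), $2\langle Fy,y-z\rangle\ge b(y)^2$ for $z\in Z$. Hence $\operatorname{zer}F=Z$, and $b^2$ is integrable along the trajectories of $F$. Again by (2),

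$$\|x^i-y\|^2\le\|x^{i-1}-y\|^2+2\langle F_iy,y-x^{i-1}\rangle-(1+\gamma)\|F_ix^{i-1}-F_iy\|^2+\|F_ix^{i-1}\|^2.$$

Sum over $i$ and use $\sum_i\|F_iy\|\,\|x-x^{i-1}\|\le m\,a(x)b(y)$. With $K:=m+1+\gamma$ we get

$$\|Tx-y\|^2\le\|x-y\|^2+2\langle Fy,y-x\rangle+\big[2Ka(x)b(y)-\gamma a(x)^2-b(y)^2\big].$$

Taking $y\in Z$ shows that $\sum_na(T^nx)^2<\infty$. In particular, any norm limit of $(T^nx)$ is a zero of the continuous function $a$, and so lies in $Z$.

The bracket is at most $K^2a(x)^2$, and it is also at most $K^2b(y)^2/\gamma$. By the two parts of Theorem 1, $T$ is strongly convergent if and only if the flow of $F$ is. Corollary 1 gives the same criterion for the averaged map $\frac1m\sum_iT_i=\mathrm{Id}-F/m$. □

We turn to splitting methods, using the framework of Solodov and Svaiter [24].

**Definition 3** Let $0<\alpha\le\beta<\infty$ and $\sigma\in[0,1)$. A deterministic sequence $(x_n)$ is a *hybrid proximal extragradient (HPE) sequence* for $M$ with parameters $(\alpha,\beta,\sigma)$ if there are $\lambda_n\in[\alpha,\beta]$, $\varepsilon_n\ge0$ and $a_n,p_n\in\mathcal H$ such that $x_{n+1}=x_n-\lambda_na_n$ and

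$$\langle a_n-b,p_n-y\rangle\ge-\varepsilon_n\ \ \forall(y,b)\in\operatorname{gph}M,\qquad\|x_{n+1}-p_n\|^2+2\lambda_n\varepsilon_n\le\sigma^2\|x_n-p_n\|^2. \tag{8}$$

**Theorem 4** (Step sizes and splittings) *Let $M$ be maximal monotone with $\operatorname{zer}M\neq\emptyset$. The following statements are equivalent.*

(i) *$J_M$ is strongly convergent.*

(ii) *For some parameters $(\alpha,\beta,\sigma)$, every point of $\mathcal H$ starts at least one norm convergent HPE sequence with these parameters.*

(iii) *Every HPE sequence for $M$ converges in norm.*

*Proof* The orbits of $J_M$ are HPE sequences with parameters $(1,1,0)$, so (iii) ⇒ (i) ⇒ (ii).

For (ii) ⇒ (iii), let $F:=\mathrm{Id}-J_M$, which has the same zeros as $M$. Consider any HPE sequence and put $\delta_n:=\|x_n-p_n\|$, so that $\lambda_n\|a_n\|\le2\delta_n$. For $y\in\mathcal H$ we have $Fy\in M(y-Fy)$, and the first part of (8) gives

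$$\langle a_n,y-p_n\rangle\le\varepsilon_n+\langle Fy,y-x_n\rangle+\langle Fy,x_n-p_n+a_n\rangle-\|Fy\|^2.$$

Insert this into the identity

$$\|x_{n+1}-y\|^2-\|x_n-y\|^2=\|x_{n+1}-p_n\|^2-\delta_n^2+2\lambda_n\langle a_n,y-p_n\rangle.$$

With $K:=\beta+2$, the second part of (8) yields

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\lambda_n\langle Fy,y-x_n\rangle+\big[2K\delta_n\|Fy\|-(1-\sigma^2)\delta_n^2-2\alpha\|Fy\|^2\big].$$

Taking $y\in\operatorname{zer}M$ gives $\sum_n\delta_n^2<\infty$. Thus $a_n\to0$ and $\varepsilon_n\to0$, and any norm limit of $(x_n)$ is a zero of $M$ by (8) and maximality.

The bracket is at most $\lambda_ng(y)$, where $g(y):=K^2\|Fy\|^2/(\alpha(1-\sigma^2))$. As in Theorem 2, this $g$ is integrable along the trajectories of $F$. So (ii) and Theorem 1(ii) show that the flow of $F$ is strongly convergent. The bracket is also at most $K^2\delta_n^2/(2\alpha)$, so Theorem 1(i) gives (iii). □

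*Remark 1* We record some special cases and limits of these results.

(i) (Splitting methods). Let $M=A+B$, with $A$ maximal monotone and $B:\mathcal H\to\mathcal H$. If $B$ is $\mu$-cocoercive, the forward–backward method with constant step in $(0,2\mu)$ generates HPE sequences. If $B$ is monotone and $\ell$-Lipschitz, the same holds for Tseng's method with constant step in $(0,1/\ell)$, and for the extragradient method with such a step when $A$ is a normal cone operator [24, 26]. For these methods, strong convergence depends only on the sum $A+B$.

(ii) (Transfer of known results). Odd averaged maps are strongly convergent [3]. Hence all HPE sequences converge in norm whenever $M$ is odd, whatever the splitting. Conversely, for Güler's operator [12], every HPE method with fixed parameters fails to converge in norm from some starting point.

(iii) (Parameter restrictions). The value $\lambda_n\equiv1$ must be excluded from Theorem 2, as the right shift on $\ell_2$ shows. The lower bound $\alpha>0$ cannot be replaced by $\sum_n\lambda_n=\infty$ in Theorem 4. Indeed, if $M$ is the rotation of $\mathbb R^2$ by $\pi/2$, then $J_M$ is a contraction, but proximal steps $\lambda_n=1/(n+1)$ produce divergent sequences.

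## 5 Sublevel Sets and Relative Error Bounds

Throughout this section, $f:\mathcal H\to[0,\infty]$ is convex and lower semicontinuous, and $Z:=\{f=0\}\ne\emptyset$. We write $S_f(t):=\{x:f(x)\le t\}$. In this setting a method needs to be consistent with $f$ only up to constant factors.

**Definition 4** A sequence $(x_n)\subset\operatorname{dom}f$, possibly random, is a *descent sequence for $f$ with constant* $c\in(0,1]$ if there are numbers $\tau_n\ge0$ such that almost surely

$$\mathbb E_n\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\tau_n\big(f(y)-cf(x_n)\big)\quad\forall y\in\operatorname{dom}f. \tag{9}$$

Taking $y\in Z$ shows that every descent sequence satisfies $\sum_n\mathbb E[\tau_nf(x_n)]<\infty$.

**Lemma 2** (i) *If the flow of $\partial f$ is strongly convergent, then every descent sequence with $\sum_n\tau_n=\infty$ almost surely converges in norm to a point of $Z$.*

(ii) *Suppose that, for some fixed $c$, every $x_0\in S_f(1)$ starts a descent sequence with constant $c$ such that $\operatorname{dist}(x_n,Z)\to0$ almost surely. Then the flow of $\partial f$ is strongly convergent.*

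*Proof* For $b\in\partial f(y)$ we have $f(y)-f(x_n)\le\langle b,y-x_n\rangle$. Hence $f(y)-cf(x_n)$ is bounded above by each of

$$\langle b,y-x_n\rangle+f(x_n)\qquad\text{and}\qquad c\langle b,y-x_n\rangle+f(y).$$

The first bound gives (4) with $\lambda_n=\tau_n/2$, $e_n=\tau_nf(x_n)$ and $g=0$. The second gives (4) with $\lambda_n=c\tau_n/2$, $e_n=0$ and $g=2f/c$. Apply Theorem 1 and (3). □

The next criterion uses Moreau's catching-up scheme [18] for the sublevel sets. The equivalence of (i) and (ii) goes back in essence to [12].

**Theorem 5** (Sublevel set criterion) *Let $q\in(0,1)$. The following statements are equivalent.*

(i) *$\operatorname{prox}_f$ is strongly convergent.*

(ii) *The flow of $\partial f$ is strongly convergent.*

(iii) *For every $x_0\in\mathcal H$, the sequence $x_{k+1}:=P_{S_f(q^k)}x_k$ satisfies $\operatorname{dist}(x_k,Z)\to0$.*

*Proof* (i) ⇔ (ii): Every orbit of $\operatorname{prox}_f$ lies in $\operatorname{dom}f$ after one step. If $x_0\in\operatorname{dom}f$, then $f(x_n)$ is nonincreasing and

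$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\big(f(y)-f(x_{n+1})\big).$$

By the subgradient inequality at $y$, (4) holds with $\lambda_n=1$, $g=0$ and $e_n=2(f(x_n)-f(x_{n+1}))$. Here $\sum_ne_n\le2f(x_0)$. Both parts of Theorem 1 apply, the second with $g=2f$.

(ii) ⇔ (iii): Since $\min f<q^k$, Slater's condition holds for the projection defining $x_{k+1}$. So there is a multiplier $\tau_k\ge0$ such that $x_{k+1}$ minimizes $\|y-x_k\|^2+\tau_k(f(y)-q^k)$ over $y\in\operatorname{dom}f$, with minimum value $\|x_{k+1}-x_k\|^2$. Strong convexity gives

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+\tau_k\big(f(y)-q^k\big)\quad\forall y\in\operatorname{dom}f. \tag{10}$$

We have $q^k\ge qf(x_k)$ for $k\ge1$, and also for $k=0$ if $f(x_0)\le1$. Thus (9) holds with $c=q$ for these $k$, and Lemma 2(ii) shows that (iii) implies (ii).

Assume (ii). If $\sum_k\tau_k=\infty$, apply Lemma 2(i) to $(x_k)_{k\ge1}$. Otherwise, summing (10) with $y=x_k$ gives $\|x_l-x_k\|^2\le q^{k-1}\sum_j\tau_j$ for $l>k\ge1$. The sequence is then Cauchy, and its limit lies in $Z$ by lower semicontinuity. □

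An error bound for $f$ requires $S_f(t)$ to approach $Z$ uniformly on bounded sets. Theorem 5 shows that the exact requirement is approach along successive nearest points. We now show that this depends only on the order of magnitude of $f$, or of the residual.

**Theorem 6** (Relative error bounds) *Let $f,h:\mathcal H\to[0,\infty]$ be convex and lower semicontinuous, each attaining the value zero. Assume one of the following.*

(a) *There is $p>0$ such that, on each bounded set, $K^{-1}f^p\le h\le Kf^p$ for some $K\ge1$.*

(b) *On each bounded set there is $K\ge1$ such that*

$$K^{-1}\|x-\operatorname{prox}_fx\|\le\|x-\operatorname{prox}_hx\|\le K\|x-\operatorname{prox}_fx\|.$$

*Then $\operatorname{prox}_f$ is strongly convergent if and only if $\operatorname{prox}_h$ is.*

*Proof* In both cases $f$ and $h$ have the same zero set $Z$. Fix $z\in Z$.

(a): Suppose first that $p=1$ and that the flow of $\partial f$ is strongly convergent. Let $v$ be a trajectory of $\partial h$, and let $K$ be the constant for the closed ball about $z$ of radius $\|v(0)-z\|+1$. Let $s\ge0$ and $\varepsilon\in(0,1)$. Since $v(s)\in\operatorname{dom}h=\operatorname{dom}f$, there is a trajectory $u$ of $\partial f$ with $\|u(0)-v(s)\|\le\varepsilon$. Both curves remain in the ball. With $\tilde u:=u(Kt)$ and $\tilde v:=v(s+t)$, we have almost everywhere

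$$\frac d{dt}\|\tilde u-\tilde v\|^2\le2K\big(f(\tilde v)-f(\tilde u)\big)+2\big(h(\tilde u)-h(\tilde v)\big)\le2K^2h(\tilde v).$$

Consequently

$$\lim_{t\to\infty}\operatorname{dist}^2(v(t),Z)\le\varepsilon^2+2K^2\int_s^\infty h(v(t))\,dt.$$

By (3) the right side can be made arbitrarily small. Symmetry and Theorem 5 settle the case $p=1$.

For general $p$ we may assume $p\ge1$, after interchanging $f$ and $h$ if necessary. Then $f^p$ is convex and lower semicontinuous, and $S_{f^p}(q^{pk})=S_f(q^k)$. By Theorem 5, applied with $q$ and with $q^p$, we may replace $f$ by $f^p$. This reduces the claim to $p=1$.

(b): Let $\hat f$ and $\hat h$ be the Moreau envelopes. They are convex and nonnegative, vanish on $Z$, and have gradients $\mathrm{Id}-\operatorname{prox}_f$ and $\mathrm{Id}-\operatorname{prox}_h$. We compare their values through their slopes, as in [21]. Let $K$ be the constant for a ball about $z$, and let $v$ be the trajectory of $\nabla\hat h$ starting at a point $x$ of that ball. Then

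$$\frac d{dt}(K\hat h-\hat f)(v)=-K\|\nabla\hat h(v)\|^2+\langle\nabla\hat f(v),\nabla\hat h(v)\rangle\le0.$$

Hence, by convexity of $\hat f$,

$$(K\hat h-\hat f)(x)\ge-\hat f(v(t))\ge-K\|\nabla\hat h(v(t))\|\,\|x-z\|.$$

Since $\|\nabla\hat h(v(\cdot))\|^2$ is integrable, it follows that $\hat f\le K\hat h$ on the ball. By symmetry, $\hat h\le K\hat f$ there. By the proof of (a), the flow of $\nabla\hat f$ is strongly convergent if and only if that of $\nabla\hat h$ is. Corollary 1 completes the proof. □

*Example 1* A linear error bound for $\operatorname{prox}_f$ on bounded sets is condition (b) with $\operatorname{prox}_h=P_Z$. Other comparison functions reach beyond (1). Suppose that $f$ is comparable on bounded sets with a positive power of $h(x):=\|L(x-z)\|^2$, where $L$ is a bounded linear operator. The spectral theorem shows that $\operatorname{prox}_h$ is strongly convergent, and hence so is $\operatorname{prox}_f$. If the range of $L$ is not closed, there is a bounded sequence with $\operatorname{dist}(x_k,Z)=1$ and $f(x_k)\to0$. Since $\|x-\operatorname{prox}_fx\|^2\le2f(x)$, no bound (1) holds on it.

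**Corollary 2** (Projection methods) *Let $C_1,\dots,C_m$ be closed convex sets with $C:=\bigcap_iC_i\ne\emptyset$, and let $\pi_1,\dots,\pi_m>0$ sum to one. Fix one of the following methods.*

(a) *$x_{n+1}=x_n+\omega_n(P_{C_{i_n}}x_n-x_n)$, where $\omega_n\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1]$, and for some $\ell$ every index occurs among any $\ell$ consecutive $i_n$.*

(b) *$x_{n+1}=\sum_i\pi_iP_{C_i}x_n$.*

(c) *$x_{n+1}=P_{C_{i_n}}x_n$, where $C_{i_n}$ is a set farthest from $x_n$, with any rule for ties.*

(d) *$x_{n+1}=P_{C_{i_n}}x_n$, where the $i_n$ are independent with distribution $(\pi_i)$ and $\mathcal H$ is separable.*

*The method converges in norm from every starting point, almost surely in case (d), if and only if every sequence*

$$y_{k+1}=P_{S_k}y_k,\qquad S_k:=\{y:\operatorname{dist}(y,C_i)\le2^{-k}\text{ for all }i\},$$

*satisfies $\operatorname{dist}(y_k,C)\to0$. In particular, either all these methods have this property or none does.*

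*Proof* Let $f:=\max_i\operatorname{dist}^2(\cdot,C_i)$, so that $S_k=S_f(4^{-k})$. For $a:=x-P_{C_i}x$ we have $\langle a,x-y\rangle\ge\|a\|^2-\|a\|\operatorname{dist}(y,C_i)$. For $\omega\in[\varepsilon,2-\varepsilon]$, Young's inequality therefore gives

$$\begin{aligned}\|x-\omega a-y\|^2&\le\|x-y\|^2-\omega(2-\omega)\|a\|^2+2\omega\|a\|\sqrt{f(y)}\\&\le\|x-y\|^2-\tfrac\varepsilon2\|a\|^2+\tfrac4\varepsilon f(y).\end{aligned} \tag{11}$$

With $\varepsilon=\omega=1$ this is (9) for method (c). Averaging over $i$ with weights $\pi_i$ gives (9) for (d), and by convexity for (b). In these three cases we may take $\tau_n=4$ and $c=\min_i\pi_i/8$.

For (a), put $a_j:=x_j-P_{C_{i_j}}x_j$. Each set is visited at some time $j\in[n\ell,(n+1)\ell)$. Summing over these $j$, we have

$$f(x_{n\ell})\le\Big(2\sum_j\|a_j\|\Big)^2\le4\ell\sum_j\|a_j\|^2.$$

By (11), $(x_{n\ell})_n$ satisfies (9) with $\tau_n=4\ell/\varepsilon$ and $c=\varepsilon^2/(32\ell^2)$. By Fejér monotonicity, this subsequence converges to a point of $C$ if and only if the whole sequence does.

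In every case $\tau_n$ is a positive constant. Hence $f$ tends to zero almost surely along the descent sequence, and norm limits lie in $C$. Lemma 2 and Theorem 5 give the result. □

The same criterion governs the accelerated method of Chambolle and Dossal [8], although its iterates need not be Fejér monotone.

**Theorem 7** (Acceleration) *Let $f=\varphi+\psi$, where $\varphi:\mathcal H\to\mathbb R$ is convex with $\eta^{-1}$-Lipschitz gradient and $\psi$ is proper, lower semicontinuous and convex. Let $G:=\operatorname{prox}_{\eta\psi}(\mathrm{Id}-\eta\nabla\varphi)$, $a>2$ and $\theta_n:=1+n/a$. Given $x_0=z_0\in\operatorname{dom}f$, define*

$$x_{n+1}:=G\big(x_n+(z_n-x_n)/\theta_n\big),\qquad z_{n+1}:=x_n+\theta_n(x_{n+1}-x_n).$$

*Then $(x_n)$ converges in norm for every $x_0\in\operatorname{dom}f$ if and only if $\operatorname{prox}_f$ is strongly convergent.*

*Proof* By Theorem 5 it suffices to compare with the flow of $\partial f$, and after scaling $f$ we may assume $\eta=1$. Put

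$$f_n:=f(x_n),\qquad w_n:=2\theta_{n-1}^2f_n,\qquad d_n:=\|z_n-x_n\|,\qquad c:=1-2/a.$$

We first recall the energy estimates of [8]. The standard proximal gradient inequality is

$$\|Gv-v'\|^2\le\|v-v'\|^2+2\big(f(v')-f(Gv)\big).$$

Use it with $v=x_n+(z_n-x_n)/\theta_n$ and $v'=x_n+(y-x_n)/\theta_n$. By convexity and $\theta_n^2-\theta_n\le\theta_{n-1}^2-c\theta_n$, we obtain

$$\|z_{n+1}-y\|^2+w_{n+1}\le\|z_n-y\|^2+w_n+2\theta_n\big(f(y)-cf_n\big)\quad\forall y\in\operatorname{dom}f. \tag{12}$$

Since $d_{n+1}=(1-1/\theta_n)\|z_{n+1}-x_n\|$, we have $\|z_{n+1}-x_n\|^2\ge(1+1/\theta_{n+1})d_{n+1}^2$. Summing (12), first with $y=P_Zx_0$ and then with $y=x_n$, shows that $(z_n)$ is bounded and

$$\sup_n(d_n^2+w_n)+\sum_n\theta_nf_n+\sum_n\frac{d_n^2}{\theta_n}\le C_a\big(\operatorname{dist}^2(x_0,Z)+f_0\big), \tag{13}$$

where $C_a$ depends only on $a$. In particular, $(x_n)$ is bounded and $f_n\to0$. As $\sum_n1/\theta_n=\infty$, we also get $\liminf_n(d_n^2+w_n)=0$.

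Let $u$ be a trajectory of $\partial f$ and $I:=\int_0^\infty f(u(t))\,dt$. Fix $k\ge0$ and $\mu\in\{c,1\}$, and put $u_n:=u(\mu\sum_{j=k}^{n-1}\theta_j)$ for $n\ge k$. By Fact 2(ii), $\mu\sum_{n\ge k}\theta_nf(u_{n+1})\le I$ and

$$\|u_{n+1}-x\|^2\le\|u_n-x\|^2+2\mu\theta_n\big(f(x)-f(u_{n+1})\big)\quad\forall x\in\operatorname{dom}f. \tag{14}$$

Take $x=u_n$, multiply by $\theta_n$ and sum by parts. Since $\theta_{n+1}^2-\theta_n^2\le2\theta_n$, this gives

$$\sum_{n\ge k}\theta_n\|u_{n+1}-u_n\|^2\le\Gamma:=2\theta_k^2f(u(0))+4I.$$

Now add (12) with $y=u_{n+1}$ to (14) with $x=x_n$. For $\Phi_n:=\|z_n-u_n\|^2+w_n$ we find

$$\Phi_{n+1}\le\Phi_n+2\theta_n\big((1-\mu)f(u_{n+1})+(\mu-c)f_n\big)+2d_n\|u_{n+1}-u_n\|.$$

By the Cauchy–Schwarz inequality,

$$\sup_{n\ge k}\Phi_n\le\Phi_k+\frac{2(1-\mu)}\mu I+2(\mu-c)\sum_{n\ge k}\theta_nf_n+2\Big(\Gamma\sum_{n\ge k}\frac{d_n^2}{\theta_n}\Big)^{1/2}. \tag{15}$$

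Suppose that the flow is strongly convergent. Take $\mu=1$, $k\ge1$ and $u(0)=x_k\in\operatorname{dom}\partial f$. Then $\Phi_k=d_k^2+w_k$, and $\Gamma$ is bounded in $k$ by (3) and (13). So the right side of (15) has lower limit zero as $k\to\infty$. For each $k$ the sequence $(u_n)$ converges in norm, and therefore $(z_n)$ is Cauchy. Since $x_{n+1}=(1-1/\theta_n)x_n+z_{n+1}/\theta_n$ and $\sum_n1/\theta_n=\infty$, the sequence $(x_n)$ has the same limit.

Conversely, suppose that the method always converges in norm, and let $v$ be a trajectory. Take $\mu=c$, $k=0$, $u=v(s+\cdot)$ and $x_0=v(s)$. The limit of $(x_n)$ lies in $Z$ and $\liminf_nd_n=0$, so

$$\inf_t\operatorname{dist}^2(v(t),Z)\le\sup_n\Phi_n.$$

As $s\to\infty$, the quantities $\Phi_0$, $I$ and $\Gamma$ tend to zero, while the right side of (13) stays bounded. By (15), $\operatorname{dist}(v(t),Z)\to0$. □

## 6 Limits of Error Bounds for Averaged Maps

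Proximal maps are firmly nonexpansive, so one might expect Theorem 6(b) to hold for this larger class. It does not.

**Theorem 8** (Nearly equal residuals) *For every $\delta\in(0,1)$ there are firmly nonexpansive maps $T$ and $T'$ on $\mathcal H=L^2(1,\infty)$ with $\operatorname{Fix}T=\operatorname{Fix}T'=\{0\}$ and*

$$\|Tx-T'x\|\le\delta\|x-Tx\|\quad\forall x\in\mathcal H, \tag{16}$$

*such that $T'$ is strongly convergent and $T$ is not.*

The map $T$ transports a slowly widening bump to infinity. We obtain $T'$ by adding a weak damping term, which is dominated by the residual through an inequality of Hardy type. By Theorem 1 we only need an approximate orbit of $T$.

Extend the elements of $\mathcal H$ by zero to $\mathbb R$, and define

$$(Vx)(s):=x(s-1),\qquad L:=\mathrm{Id}-V,\qquad(Dx)(s):=x(s)/s.$$

The shift $V$ is an isometry. Fix a smooth even function $\chi\ge0$ of unit $L^2$ norm, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Put $\chi_{a,\sigma}(s):=\sigma^{-1/2}\chi((s-a)/\sigma)$. For $n\ge16$ let

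$$\sigma_n:=n^{3/4},\qquad x_n:=\chi_{n,\sigma_n},\qquad v_n:=Vx_n-x_{n+1}=\chi_{n+1,\sigma_n}-\chi_{n+1,\sigma_{n+1}}.$$

Thus $\|x_n\|=1$ and $x_n-x_{n+1}=Lx_n+v_n$. Below, $C$ denotes constants that depend only on $\chi$.

**Lemma 3** *For all $m,n\ge16$,*

$$\|v_n\|\le Cn^{-1},\qquad\|Lx_n\|\le Cn^{-3/4},\qquad-\langle v_n,x_n\rangle\le Cn^{-7/4},\qquad\langle v_n,x_m\rangle\le Cm^{-5/4}.$$

*Proof* We compute in $L^2(\mathbb R)$. Scaling gives $\|\partial_a\chi_{a,\sigma}\|+\|\partial_\sigma\chi_{a,\sigma}\|\le C/\sigma$, which proves the first two bounds. Since $Vx_n$ and $x_{n+1}$ are unit vectors, $\langle v_n,Vx_n\rangle\ge0$. Hence $-\langle v_n,x_n\rangle\le\|v_n\|\|Lx_n\|$, which proves the third.

The function $k(r):=\int\chi(s)\chi(s-r)\,ds$ is even and nonincreasing on $[0,\infty)$, because $\chi$ is a superposition of indicators of centered intervals. By reflection about $(a+a')/2$,

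$$2\langle\partial_\sigma\chi_{a,\sigma},\chi_{a',\sigma}\rangle=\partial_\sigma\langle\chi_{a,\sigma},\chi_{a',\sigma}\rangle=\partial_\sigma k\big((a-a')/\sigma\big)\ge0. \tag{17}$$

For the last bound we may assume that the supports of $v_n$ and $x_m$ meet. Then $|n+1-m|\le\max\{n+1,m\}^{3/4}$, so $n+1$ and $m$ differ by a factor of at most two. For $\sigma\in[\sigma_n,\sigma_{n+1}]$ it follows that

$$\|\chi_{m,\sigma}-x_m\|\le C|\log(\sigma/\sigma_m)|\le Cm^{-1/4}.$$

Using (17), we conclude that

$$\langle v_n,x_m\rangle=-\int_{\sigma_n}^{\sigma_{n+1}}\langle\partial_\sigma\chi_{n+1,\sigma},x_m\rangle\,d\sigma\le Cm^{-1/4}\int_{\sigma_n}^{\sigma_{n+1}}\frac{d\sigma}\sigma\le Cm^{-5/4}.\qquad\square$$

Next we build a convex function for which the $v_n$ are approximate subgradients. For $j\ge2$ let

$$W_j:=[(j-1)^4,(j+2)^4],\qquad Q_j:=\operatorname{conv}\big(\{0\}\cup\{v_n:j^4\le n<(j+1)^4\}\big),\qquad\Lambda_j:=\frac{2^{-21}}{|W_j|}.$$

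For $j^4\le n<(j+1)^4$, both $x_n$ and $v_n$ are supported in $W_j$. Almost every point lies in at most three of the $W_j$. Moreover, $|W_j|\le Cj^3$, and the ratio of the endpoints of $W_j$ is at most $2^8$. Define

$$f_j(y):=\max_{v\in Q_j}\Big(\langle v,y\rangle-\frac{\|v\|^2}{2\Lambda_j}\Big),\qquad B_jy:=\nabla f_j(y)=P_{Q_j}(\Lambda_jy).$$

The function $f_j$ is convex, with $0\le f_j(y)\le\frac12\Lambda_j\|y1_{W_j}\|^2$. The map $B_j$ is $\Lambda_j^{-1}$-cocoercive, $B_jy$ is supported in $W_j$, and

$$\|B_jy\|\le\Lambda_j\|y1_{W_j}\|,\qquad\langle B_jy,y\rangle\ge0. \tag{18}$$

Functions $y_j$ supported in $W_j$ satisfy $\|\sum_jy_j\|^2\le3\sum_j\|y_j\|^2$. Hence $f:=\sum_jf_j$ and $B:=\sum_jB_j$ are defined on all of $\mathcal H$, and $By\in\partial f(y)$. Since $\Lambda_j\le1/3$, the map $B$ is $1$-cocoercive.

**Lemma 4** (Weighted estimate) *Let $w:[1,\infty)\to(0,\infty)$ be bounded and locally Lipschitz, with $|w'(s)|\le\alpha w(s)/s$ almost everywhere for some $\alpha\in(0,1]$. Then*

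$$\langle Lx+Bx,wx\rangle\ge\int_1^\infty\Big(\frac{w(s)-w(s+1)}2-\frac{\alpha w(s)}{8s}\Big)x(s)^2\,ds\quad\forall x\in\mathcal H.$$

*Proof* From $2x(s)x(s-1)\le x(s)^2+x(s-1)^2$ we get

$$\langle Lx,wx\rangle\ge\tfrac12\int_1^\infty\big(w(s)-w(s+1)\big)x(s)^2\,ds.$$

On $W_j$, each of $s$ and $w(s)$ varies by a factor of at most $2^8$. So the oscillation of $w$ on $W_j$ is at most $2^{16}\alpha|W_j|\min_{s\in W_j}w(s)/s$. With $w_j:=\min_{W_j}w$, (18) gives

$$\langle B_jx,wx\rangle\ge\langle B_jx,(w-w_j)x\rangle\ge-\frac\alpha{32}\int_{W_j}\frac{w(s)}sx(s)^2\,ds.$$

Summing over $j$ and using $3/32\le1/8$ proves the claim. □

*Proof of Theorem 8* Put $\varepsilon:=\delta/8$ and

$$A:=L+B,\qquad A':=A+\varepsilon D,\qquad T:=\mathrm{Id}-A/6,\qquad T':=\mathrm{Id}-A'/6.$$

Each of $L$, $B$ and $\varepsilon D$ is $\frac12$-cocoercive. Hence $A$ and $A'$ are $\frac16$-cocoercive, and $T$ and $T'$ are firmly nonexpansive.

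*Comparison of the residuals.* Lemma 4 with $w(s)=1/s$ and $\alpha=1$ gives $\langle Ax,Dx\rangle\ge\frac18\|Dx\|^2$. Thus $\|Dx\|\le8\|Ax\|$. This proves (16) and $\operatorname{Fix}T=\{0\}$. Since $\delta<1$, (16) also gives $\operatorname{Fix}T'=\{0\}$.

*The map $T'$ is strongly convergent.* For $r\ge1$ let $w_r(s):=\min\{s,r\}^\varepsilon$. Then $w_r(s+1)-w_r(s)\le\varepsilon w_r(s)/s$, and Lemma 4 with $\alpha=\varepsilon$ gives

$$\langle A'x,w_rx\rangle\ge\big(\varepsilon-\tfrac\varepsilon2-\tfrac\varepsilon8\big)\langle Dx,w_rx\rangle\ge0.$$

Let $u$ be a trajectory of $A'$ whose initial point $u_0$ has bounded support. Then $\langle u(t),w_ru(t)\rangle$ is nonincreasing, so it is at most $E:=\int_1^\infty s^\varepsilon u_0(s)^2\,ds$. Splitting the domain at $r$, we obtain

$$\|u(t)\|^2\le r\langle Du(t),u(t)\rangle+r^{-\varepsilon}E.$$

Since $\frac d{dt}\|u\|^2\le-2\varepsilon\langle Du,u\rangle$, the first term on the right has lower limit zero. Thus $\lim_t\|u(t)\|^2\le r^{-\varepsilon}E$ for every $r$, and $u(t)\to0$. Such initial points are dense, so by Fact 2(i) every trajectory of $A'$ tends to zero. Corollary 1 shows that $T'$ is strongly convergent.

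*The map $T$ is not strongly convergent.* The support of $x_m$ meets at most five of the $W_j$ in positive measure. Lemma 3 therefore gives $f(x_m)\le Cm^{-5/4}$. For $j^4\le n<(j+1)^4$ we have $\|v_n\|^2/\Lambda_j\le Cn^{-5/4}$. Hence, for all $y\in\mathcal H$,

$$\langle v_n,y-x_n\rangle\le f(y)+\frac{\|v_n\|^2}{2\Lambda_j}-\langle v_n,x_n\rangle\le\langle By,y-x_n\rangle+Cn^{-5/4},$$

where the second step uses $f(y)\le f(x_n)+\langle By,y-x_n\rangle$. By monotonicity, $\langle Lx_n,y-x_n\rangle\le\langle Ly,y-x_n\rangle$. Also $\|x_{n+1}-x_n\|^2\le Cn^{-3/2}$. Combining these estimates with $x_n-x_{n+1}=Lx_n+v_n$ yields

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\langle Ay,y-x_n\rangle+Cn^{-5/4}\quad\forall y\in\mathcal H.$$

This is (4) for $M=A$, with $\lambda_n=1$, $g=0$ and summable errors. Since $\|x_n\|=1$ and $\operatorname{zer}A=\{0\}$, Theorem 1(i) shows that the flow of $A$ is not strongly convergent. By Corollary 1, neither is $T$. □

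*Remark 2* We close with the scope of these results.

(i) By (16), $(1-\delta)\|x-Tx\|\le\|x-T'x\|\le(1+\delta)\|x-Tx\|$ everywhere. Thus $T$ and $T'$ satisfy error bounds of the form (1) on exactly the same sets $U$. For nondecreasing $\kappa$, the same function serves for both after its argument is rescaled by $(1-\delta)^{-1}$. No condition on $\operatorname{Fix}T$ and $\|x-Tx\|$ that is stable under bounded multiplicative changes of the residual can therefore be necessary and sufficient for strong convergence of averaged maps.

(ii) All the equivalences concern norm convergence from every starting point. We do not claim that two methods fail at the same starting points, or that they have the same limits or rates. The inner product is fixed throughout, and Theorem 7 does not cover the borderline value $a=2$.
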